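# The Minimax Rate of Latent Support Vector Data Description on Arbitrarily Dependent Data

Claude

*Autonomous unpublished manuscript*

## Abstract

LatentSVDD was designed for data that are not independent and identically distributed. Its generalization bound nevertheless assumes an i.i.d. sample, and it grows linearly in the number $K$ of latent states. We prove a bound that holds for every stochastic process, without independence, stationarity or mixing. For fixed feature and radius bounds, it is of order at most $\sqrt{\log K\,\log n/n}$. We also prove a matching lower bound for all learning rules. Together, the two results determine the minimax excess risk up to a universal constant, jointly in the sample size, the number $K\ge2$ of states, the feature norm and the admissible radius.

## 1 Introduction

Görnitz et al. [1] introduced LatentSVDD, a latent-variable extension of support vector data description [2], to analyze long EEG sessions in which consecutive trials are dependent. Their main result (Theorem 2 of [1]) bounds the excess risk of the empirical minimizer, with probability $1-\delta$, by

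$$4K\,\frac{\lambda+B\sqrt\lambda}{\sqrt n}+B\sqrt{\frac{2\log(2/\delta)}{n}}.\tag{1}$$

Here $K$ is the number of latent states, $B$ bounds the feature norms and $\lambda$ bounds the squared radius. This guarantee has three limitations:

1. It assumes an i.i.d. sample. For mixing data, [1] anticipates rates that may be considerably slower.
2. It is vacuous for $K\ge\sqrt n$, whereas hidden Markov variants [3] have exponentially many states.
3. It does not capture the roles of $B$ and $\lambda$. It increases with $\lambda$, although zero loss is attainable once $\lambda\ge B^2$. Its last term also needs correcting, since the loss is quadratic in $B$.

Later work on multiclass and structured prediction addresses the second point. Vector contraction gives the order $\sqrt{K/n}$ [4, 5]. Covering numbers give logarithmic dependence on $K$ [6, 7]; the bound of [7] has order $\log n\sqrt{\log(nK)/n}$ and extends to weakly dependent data. Generic chaining saves a factor $\sqrt{\log n}$ in related fixed-design problems [8].

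General processes can be handled with sequential complexities [9, 10]. However, the sharp results of [10] require fat-shattering dimension $O(\epsilon^{-p})$ with $p<2$, which excludes balls in Hilbert space.

What, then, is the true rate without any assumption on the process? Put

$$\Delta:=\max(0,B^2-\lambda),\qquad \kappa:=1+\log K,\qquad N:=\frac{n\Delta}{B^2\kappa}.$$

We show that, on every process, the excess risk of LatentSVDD is at most of order

$$B\sqrt{\frac{\Delta\,\kappa\,\log(e+N)}{n}}.\tag{2}$$

We also show that no learning rule does better, for any $K\ge2$, as soon as $N$ exceeds a universal constant. At that threshold, (2) is of order $\Delta$, which is the guarantee of the trivial center $c=0$.

## 2 Learning Methodology

### 2.1 Latent Support Vector Data Description

Let $\mathcal Z=\{1,\dots,K\}$. Let $\Psi:\mathcal X\times\mathcal Z\to\mathcal H$ be a measurable map into a separable Hilbert space, with $\|\Psi\|\le B$. The loss class of [1] is

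$$\mathcal G:=\Big\{g_{c,R}:x\mapsto\big(\min_z\|c-\Psi(x,z)\|^2-R^2\big)_+\ :\ c\in\mathcal H,\ 0\le R^2\le\lambda\Big\}.$$

Equivalently, with $l(t):=\max(0,-t)$ and $\Omega:=R^2-\|c\|^2$,

$$g_{c,R}(x)=l\Big(\max_z\ \Omega+2\langle c,\Psi(x,z)\rangle-\|\Psi(x,z)\|^2\Big).\tag{3}$$

The center is unconstrained in $\mathcal G$, but an inversion in a sphere localizes it. Let $\mathcal G_0:=\{g_{c,\sqrt\lambda}:\|c\|^2\le\Delta\}$.

**Lemma 1** (Localization). *For every $g\in\mathcal G\setminus\mathcal G_0$ there is $g'\in\mathcal G_0$ with $g'\le g$, and with $g'<g$ wherever $g>0$.*

*Proof.* Raising $R^2$ to $\lambda$ decreases every positive loss. If $\|c\|^2>\Delta$, put $\tau:=\Delta/\|c\|^2<1$. Then

$$\|\tau c-\Psi\|^2-\lambda=\tau\big(\|c-\Psi\|^2-\lambda\big)+(1-\tau)\big(\|\Psi\|^2-\lambda-\Delta\big).$$

The last term is nonpositive, so $g_{\tau c,\sqrt\lambda}\le\tau g_{c,\sqrt\lambda}$. Moreover, $\|\tau c\|^2\le\Delta$. □

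Let $\widehat g_n$ minimize $\widehat L(g):=\frac1n\sum_i g(x_i)$ over $\mathcal G$. If the minimum is positive, Lemma 1 forces $\widehat g_n\in\mathcal G_0$. If it is zero, we break ties in favor of $\mathcal G_0$.

### 2.2 Evaluation

Let $x_1,\dots,x_n$ be adapted to a filtration $(\mathcal A_i)$. As in [9, 11], we use the risk

$$L(g):=\frac1n\sum_{i=1}^n\mathbb E[g(x_i)\mid\mathcal A_{i-1}].$$

For an i.i.d. sample with its natural filtration, this is the risk $\mathbb E[g]$ of [1]. Marginal risks cannot be learned in our generality, as the process $x_1=\dots=x_n$ shows.

## 3 Theoretical Analysis

We write $\lesssim$ for inequality up to a universal constant.

**Theorem 2** (Generalization bound for LatentSVDD). *For every adapted process and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$L(\widehat g_n)-\inf_{g\in\mathcal G}L(g)\ \lesssim\ B\sqrt\Delta\ \sqrt{\frac{\kappa\log(e+N)+\log(2/\delta)}{n}}.$$

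*Under arbitrary tie-breaking, the bound holds with $(B+\sqrt\lambda)^2$ in place of $B\sqrt\Delta$. For independent data with their natural filtration, $\kappa\log(e+N)$ may be replaced by its minimum with $K$.*

*Sketch of Proof.* We symmetrize sequentially with an offset, as in [9, 12], and obtain tails by Marton's conditioning argument [13]. Lemma 3 below bounds the resulting complexity. The last assertion is a routine use of [4]. □

Complete proofs are in the supplemental material. The main work is in the following lemma. There $\varepsilon_1,\dots,\varepsilon_n$ are independent random signs, and an object with index $i$ is *predictable* if it is a function of $\varepsilon_{<i}$.

**Lemma 3** (Sequential Rademacher bound for latent maxima). *Let $f_i=\max_{z\le K}a_{iz}$, where the $a_{iz}$ are predictable affine functions on a Hilbert space whose slopes $\psi_{iz}$ have norm at most one. For $0<\eta\le1/2$,*

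$$\mathbb E\sup_{\|\theta\|\le1}\sum_{i=1}^n(\varepsilon_i-\eta)\,l(f_i(\theta))\ \lesssim\ \sqrt{n\,\kappa\,\log(1/\eta)}.$$

The proof chains mutual information [14] along Gaussian observations of the maximizer, as in stochastic localization [15]. Plain chaining would pay $\sqrt{n\kappa}$ at every scale. We show instead that the squared costs of the scales share one budget of order $\kappa$ per round. This uses the I-MMSE identity [16], an information-ratio argument in the spirit of [17], and a cascade of online PCA filters of the kind studied in [18].

Integrating the tail in Theorem 2 gives (2) in expectation. This cannot be improved.

**Theorem 4** (Minimax lower bound). *There is a universal constant $N_0$ with the following property. Let $K\ge2$, $0<\lambda<B^2$ and $N\ge N_0$. Then there are a finite set $\mathcal X$ and a feature map with $\|\Psi\|\le B$ such that every, possibly randomized, rule $\widetilde g:\mathcal X^n\to\mathcal G$ satisfies*

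$$\mathbb E\Big[L(\widetilde g)-\inf_{g\in\mathcal G}L(g)\Big]\ \gtrsim\ B\sqrt{\frac{\Delta\,\kappa\,\log(e+N)}{n}}$$

*for some process with its natural filtration.*

*Sketch of Proof.* The process climbs two forests of depth of order $\log N$. Every node poses a new selection problem whose candidates are built from the winners below it, so one center can profit at all levels. The sample does not reveal in which forest these profits were predictable. □

For fixed $K\ge2$, $B$ and $\lambda<B^2$, the minimax rate is therefore $\sqrt{\log n/n}$, whereas independent data admit $O(1/\sqrt n)$. Our optimality claim concerns the class of all processes. We make none for the i.i.d. subclass or for a particular feature map.

## 4 Conclusion

LatentSVDD generalizes on every data-generating process, and the number of latent states enters only through its logarithm. Over general processes and feature maps, its empirical minimizer is minimax optimal, with excess risk of order $\Delta\sqrt{\log N/N}$ for all $K\ge2$ and $N\ge N_0$.

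# Supplemental Material

## A Proofs

### A.1 The Rademacher Bound

We first construct predictable substitutes for principal subspaces. Let $S_1,\dots,S_n$ be predictable positive semidefinite matrices of trace at most $K$. Write $S(u):=S_i$ for $u\in[i-1,i)$.

**Lemma A.1.** *For every integer $m\ge0$ there are orthogonal projections $\Pi^0_u\preceq\dots\preceq\Pi^m_u$, for $u\in[0,n)$, and deterministic numbers $\beta_\ell$ with $\sum_{\ell\le m}2^\ell\beta_\ell\le40K$, such that:*

*(a) For each $\ell$ there is a random orthonormal list of length $r_\ell$, with $\mathbb Er_\ell\le2^\ell$. For $u<i$, the range of $\Pi_u^\ell$ is spanned by an initial segment of this list, and that segment is determined by $\varepsilon_{<i}$.*

*(b) Surely, $\frac1n\int_0^n(I-\Pi_u^\ell)S(u)(I-\Pi_u^\ell)\,du\preceq\beta_\ell I$.*

*Proof.* A *filter* with threshold $\alpha$ processes a piecewise constant positive semidefinite stream $M(u)$. It keeps an initially empty orthonormal list, the projection $P_u$ onto its span, and

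$$R_u:=\frac1n\int_0^u(I-P_w)M(w)(I-P_w)\,dw.$$

Whenever the restriction of $R_u$ to $\ker P_u$ attains the eigenvalue $\alpha$, the filter appends an orthonormal basis of that eigenspace. Later increments annihilate listed vectors, so these remain eigenvectors of $R_u$ with eigenvalue $\alpha$. Hence $R_n\preceq\alpha I$, and the final list has length at most $\operatorname{tr}R_n/\alpha$.

Run filters $k=m,m-1,\dots,0$ with thresholds $\alpha_k:=K4^{-k}$. Filter $k$ receives $P_u^{k+1}S(u)P_u^{k+1}$, where $P^{m+1}:=I$. By induction over its updates, $P_u^k\preceq P_u^{k+1}$: while this holds, the range of $R_u^k$ lies in that of $P_u^{k+1}$, and so does any new list vector. Therefore

$$R_n^k=\frac1n\int_0^nD_u^kS(u)D_u^k\,du,\qquad D_u^k:=P_u^{k+1}-P_u^k.$$

For fixed $u$, the $D_u^k$ are mutually orthogonal projections. The expected list lengths $\bar r_k$ thus satisfy $\sum_k\alpha_k\bar r_k\le K$. In particular, $\bar r_0\le1$.

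Let $k(\ell)$ be the largest $k\le m$ with $\bar r_k\le2^\ell$. Put $\Pi^\ell:=P^{k(\ell)}$ and $\beta_\ell:=4\alpha_{k(\ell)}$. Then (a) holds. Since $I-P^k=\sum_{k'\ge k}D^{k'}$ and $\sum_{k'\ge k}\sqrt{\alpha_{k'}}\le2\sqrt{\alpha_k}$, Minkowski's inequality gives (b).

If $k(\ell)=k<m$, then $2^\ell<\bar r_{k+1}$, so these $\ell$ contribute at most $32\alpha_{k+1}\bar r_{k+1}$ to $\sum_\ell2^\ell\beta_\ell$. Those with $k(\ell)=m$ contribute at most $8K$. The total is at most $40K$. □

Next we need a localized Gaussian maximal inequality. Given finitely many vectors $\psi_z$ and a probability vector $p$, write $\psi_p:=\sum_zp(z)\psi_z$.

**Lemma A.2.** *Let $\|\psi_z\|\le1$, let $\xi\sim\mathcal N(0,M)$ with $M\preceq I$, and put $w^2:=\max_z\langle\psi_z,M\psi_z\rangle$. For each probability vector $q$ there is $\Xi=\Xi(q,\xi)\ge0$ with $\mathbb E\,\Xi\lesssim w^2/K$ such that, simultaneously for all $p$,*

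$$\langle\psi_p-\psi_q,\xi\rangle^2\le200\big(\mathrm{KL}(p\|q)+\kappa\|\psi_p-\psi_q\|^2\big)+\Xi.$$

*Proof.* We may assume $w>0$. Denote the bracket by $r(p)^2$, and let $Z_r:=\sup_{r(p)\le r}|\langle\psi_p-\psi_q,\xi\rangle|$. For $\beta>0$, the variational formula for relative entropy gives

$$\beta\langle\psi_p,\xi\rangle\le\mathrm{KL}(p\|q)+\log\sum_zq(z)e^{\beta\langle\psi_z,\xi\rangle}.$$

The last term has mean at most $\beta^2/2$. Taking $\beta=\sqrt2r$ and treating $-\xi$ likewise yields $\mathbb EZ_r\le3r$.

As a function of a standard Gaussian vector, $Z_r$ is Lipschitz with constant $s:=\min(r/\sqrt\kappa,2w)$. Gaussian concentration gives

$$\mathbb E(Z_r-5r)_+^2\le2s^2e^{-2r^2/s^2}\le2r^2e^{-\kappa}e^{-r^2/(4w^2)}.$$

Thus $\Xi:=2\sum_{r\in2^{\mathbb Z}}(Z_r-5r)_+^2$ has mean $\lesssim w^2e^{-\kappa}\le w^2/K$. For $0<r(p)<\infty$, use the dyadic $r\in[r(p),2r(p))$. The remaining cases are trivial. □

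*Proof of Lemma 3.* Only finitely many slopes occur, so we may work in finite dimension. Put $g_i:=l\circ f_i$ and let $\theta=\theta(\varepsilon)$ attain the supremum. Set

$$\bar g:=\frac1n\sum_i\mathbb Eg_i(\theta),\qquad J:=\lceil\log_2n\rceil,\qquad j_0:=\max\big(0,\lfloor\log_2(\eta^2n)\rfloor\big),\qquad\nu:=\lceil\log_2K\rceil.$$

Then $J-j_0+1\lesssim\log(1/\eta)$. Apply Lemma A.1 to $S_i:=\sum_z\psi_{iz}\psi_{iz}^\top$ with $m=J+\nu$. Let $\theta^\ell$ be the vector of coordinates of $\theta$ along list $\ell$, padded with zeros to a fixed length.

**Step 1: Noisy observations.** Take a standard Brownian motion $W$ and standard Gaussian vectors $\gamma_j,\gamma_{j\ell}$, independent of each other and of $\varepsilon$. For $0\le\ell\le j\le J$, define

$$Y_t:=t\theta+W_t,\qquad X_j:=\theta+2^{-j/2}\gamma_j,\qquad X_{j\ell}:=\theta^\ell+2^{\ell/2-j}\gamma_{j\ell}.$$

Let $\mathcal O_t$ be generated by $(Y_s)_{s\le t}$ and by all $X_j,X_{j\ell}$ with $2^j\le t$.

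The Gaussian capacity bound gives $I(\varepsilon;Y_{[0,t]})\le t/2$ and $I(\varepsilon;X_j)\le2^{j-1}$. After conditioning on $r_\ell$, it also gives

$$I(\varepsilon;X_{j\ell})\le H(r_\ell)+\mathbb E\,\frac{r_\ell}2\log\Big(1+\frac{2^{2j-\ell}}{r_\ell}\Big)\le1+2^\ell+2\cdot2^{(j+\ell)/2}.$$

Here we used $H(r)\le1+\mathbb Er$, $\log(1+x)\le4x^{1/4}$ and Jensen's inequality. The observations are independent given $\varepsilon$, so $I(\varepsilon;\mathcal O_{2^{j+1}})\lesssim2^j$.

In Steps 2–4 we fix $i$ and condition throughout on $\varepsilon_{<i}$. *Summing over rounds* means averaging over $\varepsilon_{<i}$ and summing over $i$. Write $\sigma:=\varepsilon_i$ and $I_j:=I(\sigma;\mathcal O_{2^{j+1}})$. By the chain rule,

$$I_j\text{ sums over rounds to }O(2^j).\tag{A.1}$$

By Pinsker's inequality, every $\mathcal O_{2^{j+1}}$-measurable $U$ satisfies

$$|\mathbb E\sigma U|\le\|U\|_2\sqrt{2I_j}.\tag{A.2}$$

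**Step 2: Coarse scales.** Let $U_j:=\mathbb E[g_i(\theta)\mid\mathcal O_{2^j}]$. Since $|g_i(X_j)-g_i(\theta)|\le2^{-j/2}\max_z|\langle\psi_{iz},\gamma_j\rangle|$, we have $\|g_i(\theta)-U_j\|_4\lesssim\sqrt{2^{-j}\kappa}$. Also $\|g_i(\theta)-U_j\|_1\le2\mathbb Eg_i(\theta)$. Hölder's inequality gives

$$\|U_{j+1}-U_j\|_2\le\|g_i(\theta)-U_j\|_2\lesssim\big(2^{-j}\kappa\,\mathbb Eg_i(\theta)\big)^{1/3}.$$

Furthermore, $|U_0-g_i(0)|\le1$ and $\mathbb E\sigma g_i(0)=0$. By (A.1), (A.2), Cauchy–Schwarz and Jensen, $\mathbb E\sigma U_{j_0}$ sums over rounds to at most a constant times

$$\sqrt n+\sqrt n\,(\kappa\bar g)^{1/3}\sum_{0\le j<j_0}2^{j/6}\ \lesssim\ \sqrt n+(\eta n\bar g)^{1/3}(n\kappa)^{1/3}.$$

By Young's inequality, the coarse contribution is at most

$$\eta n\bar g+O(\sqrt{n\kappa}).\tag{A.3}$$

**Step 3: Affine surrogates.** We have $g_i=\max(0,f_i)-f_i$. Let $f=\max_za_z$ be either $\max(0,f_i)$ or $f_i$. It has at most $K+1$ pieces, and its nonzero slopes $\psi_z$ are among the $\psi_{iz}$. It remains to bound

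$$T_f:=\mathbb E\,\sigma\big(f(\theta)-\mathbb E[f(\theta)\mid\mathcal O_{2^{j_0}}]\big).$$

Let $\zeta=\zeta(\varepsilon)$ be an index attaining $f(\theta)$, and put $h_j:=I(\zeta;\mathcal O_{2^{j+1}}\mid\mathcal O_{2^j})$. Then $\sum_jh_j\le\log(K+1)\le\kappa$.

The I-MMSE identity [16] states that, for any bounded input $\theta$ independent of $W$,

$$I(\theta;Y_{[0,t]})=\frac12\int_0^t\mathbb E\big\|\theta-\mathbb E[\theta\mid Y_{[0,s]}]\big\|^2ds.$$

Let $V$ be a function of $\varepsilon$. Apply the identity to the increments of $Y$ after time $2^j$, once given $\mathcal O_{2^j}$ and once given $(\mathcal O_{2^j},V)$. Subtracting yields

$$\int_{2^j}^{2^{j+1}}D_V(t)\,dt\le2I(V;\mathcal O_{2^{j+1}}\mid\mathcal O_{2^j}),\qquad D_V(t):=\mathbb E\big\|\mathbb E[\theta\mid\mathcal O_t,V]-\mathbb E[\theta\mid\mathcal O_t]\big\|^2.$$

By Markov's inequality, for each $j_0\le j\le J$ there is a nonrandom $\tau_j\in[2^j,2^{j+1})$ with

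$$D_\sigma(\tau_j)\le6\cdot2^{-j}I_j,\qquad D_\zeta(\tau_j)\le6\cdot2^{-j}h_j.\tag{A.4}$$

Write $\mathbb E_j:=\mathbb E[\,\cdot\mid\mathcal O_{\tau_j}]$ and $\mu_j:=\mathbb E_j\theta$. Let $p_j$ be the law of $\zeta$ given $\mathcal O_{\tau_j}$, and let $p_{j_0-1}$ be its prior law. The affine function $A_j:=\sum_zp_j(z)a_z$ lies below $f$. Define

$$G_j:=\mathbb E_jf(\theta)-A_j(\mu_j)=\mathbb E_j\langle\psi_\zeta,\theta-\mu_j\rangle.$$

In the last expression, $\theta$ may be replaced by $\mathbb E[\theta\mid\mathcal O_{\tau_j},\zeta]$. Convexity of $f$ and (A.4) therefore give

$$0\le f(\mu_j)-A_j(\mu_j)\le G_j,\qquad\mathbb EG_j^2\le6\cdot2^{-j}h_j.\tag{A.5}$$

For $j>j_0$, put $d_j:=\psi_{p_j}-\psi_{p_{j-1}}$ and $Q_j:=(A_j-A_{j-1})(\mu_j)$. At the first level, put $d_{j_0}:=\psi_{p_{j_0}}$ and $Q_{j_0}:=A_{j_0}(\mu_{j_0})-\mathbb E[f(\theta)\mid\mathcal O_{2^{j_0}}]$. Telescoping gives

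$$f(\theta)-\mathbb E[f(\theta)\mid\mathcal O_{2^{j_0}}]=\sum_{j=j_0}^J\big(\langle d_j,\theta-\mu_j\rangle+Q_j\big)+(f-A_J)(\theta).$$

The last term is nonnegative with mean $\mathbb EG_J\le\sqrt{6\kappa/n}$. Conditioning on $(\mathcal O_{\tau_j},\sigma)$ shows that $|\mathbb E\sigma\langle d_j,\theta-\mu_j\rangle|^2\le\mathbb E\|d_j\|^2\,D_\sigma(\tau_j)$. Martingale orthogonality gives $\sum_j\mathbb E\|d_j\|^2\le1$. With (A.2), (A.4) and Cauchy–Schwarz, we obtain

$$|T_f|\lesssim\Big(1+\sum_{j=j_0}^J2^j\,\mathbb EQ_j^2\Big)^{1/2}\Big(\sum_{j=j_0}^J2^{-j}I_j\Big)^{1/2}+\sqrt{\kappa/n}.\tag{A.6}$$

**Step 4: One budget for all scales.** We have $Q_{j_0}=\mathbb E_{j_0}f(\theta)-\mathbb E[f(\theta)\mid\mathcal O_{2^{j_0}}]-G_{j_0}$. Comparing both conditional means with $f(X_{j_0})$, as in Step 2, gives $2^{j_0}\mathbb EQ_{j_0}^2\lesssim\kappa$.

For $j_0\le j<J$, the inequalities $A_j,A_{j+1}\le f$ and (A.5) give

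$$-G_{j+1}\le Q_{j+1}\le G_j+\langle d_{j+1},\mu_{j+1}-\mu_j\rangle.\tag{A.7}$$

Since $\sum_j2^j\mathbb EG_j^2\le6\kappa$, only the inner product remains.

Fix $u\in[i-1,i)$. Abbreviate $\Pi^\ell:=\Pi_u^\ell$ and set $\Pi^{-1}:=0$. Under our conditioning, the initial segment of list $\ell$ that spans the range of $\Pi^\ell$ is fixed. Combining its vectors with the corresponding coordinates of $X_{j\ell}$ gives a vector $\widetilde X_{j\ell}$ equal to $\Pi^\ell\theta$ plus Gaussian noise of covariance $2^{\ell-2j}\Pi^\ell$. The estimator

$$\widehat\theta_j:=\sum_{\ell\le j}(\Pi^\ell-\Pi^{\ell-1})\widetilde X_{j\ell}+(\Pi^{j+\nu}-\Pi^j)X_j$$

is $\mathcal O_{\tau_j}$-measurable. Its error is $\theta-\widehat\theta_j=\rho_j+2^{-j/2}\xi_j$, where $\rho_j:=(I-\Pi^{j+\nu})\theta$ and $\xi_j\sim\mathcal N(0,M_j)$ with

$$M_j:=\sum_{\ell\le j}2^{\ell-j}(\Pi^\ell-\Pi^{\ell-1})+\Pi^{j+\nu}-\Pi^j.$$

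The vector $\xi_j$ is independent of $p_{j-1}$. Also, $M_j\preceq I$ and $\sum_jM_j\preceq(\nu+2)I$.

Draw $(\rho_j',\xi_j')$ from the law of $(\rho_j,\xi_j)$ given $\mathcal O_{\tau_j}$, conditionally independently of everything else. Then $\xi_j'$ is also $\mathcal N(0,M_j)$ and independent of $p_{j-1}$, and

$$\mu_{j+1}-\mu_j=\mathbb E_{j+1}\big[\rho_j-\rho_j'+2^{-j/2}(\xi_j-\xi_j')\big].$$

For every vector $v$ we have $\langle d_{j+1},v\rangle^2\le4\langle v,S_iv\rangle$. By Jensen's inequality,

$$2^j\,\mathbb E\langle d_{j+1},\mu_{j+1}-\mu_j\rangle^2\lesssim2^j\,\mathbb E\langle\rho_j,S_i\rho_j\rangle+\mathbb E\langle d_{j+1},\xi_j\rangle^2+\mathbb E\langle d_{j+1},\xi_j'\rangle^2.$$

Apply Lemma A.2 conditionally on $q=p_{j-1}$, with $p=p_j$ and $p=p_{j+1}$. The last two terms are then at most a constant times

$$\sum_{k\in\{j,j+1\}}\mathbb E\Big[\mathrm{KL}(p_k\|p_{j-1})+\kappa\|\psi_{p_k}-\psi_{p_{j-1}}\|^2\Big]+\frac{\operatorname{tr}(M_jS_i)}K.$$

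We sum this over $j$. The expected divergences are differences of conditional entropies of $\zeta$ and total at most $3\kappa$. The squared slope differences total at most $3$, by martingale orthogonality. The trace terms total at most $\nu+2\lesssim\kappa$. Together with (A.7), this proves

$$\sum_{j=j_0}^J2^j\,\mathbb EQ_j^2\lesssim\kappa+\sum_{j\le J}2^j\,\mathbb E\langle\rho_j,S_i\rho_j\rangle.\tag{A.8}$$

**Step 5: Summation.** The left side of (A.8) does not depend on $u$, so we may average over $u\in[i-1,i)$. By Lemma A.1(b), the last term then sums over rounds to at most

$$n\sum_j2^j\beta_{j+\nu}\le40nK2^{-\nu}\le40n.$$

By (A.1), (A.6) and Cauchy–Schwarz, $|T_f|$ sums over rounds to $O\big(\sqrt{n\kappa(J-j_0+1)}\big)$. Adding both choices of $f$ to (A.3) gives

$$\mathbb E\sum_i\varepsilon_ig_i(\theta)\le\eta n\bar g+O\big(\sqrt{n\kappa\log(1/\eta)}\big).\qquad\square$$

### A.2 The Generalization Bound

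For a class $\mathcal F\subseteq\mathcal G$ with bounded centers, define

$$R_n^\eta(\mathcal F):=\sup_{(y_i)\text{ predictable}}\ \mathbb E\sup_{g\in\mathcal F}\frac1n\sum_i(\varepsilon_i-\eta)g(y_i).$$

Losses depend on $x$ only through $(\Psi(x,z))_z\in\mathcal H^K$. We take conditional laws in this Polish space.

**Lemma A.3.** *If $\mathcal F$ takes values in $[0,b]$ and $0<\eta\le1/2$, then with probability at least $1-\delta$, for all $g\in\mathcal F$,*

$$|L(g)-\widehat L(g)|\le\eta\big(L(g)+\widehat L(g)\big)+2R_n^\eta(\mathcal F)+b\sqrt{2\log(2/\delta)/n}.$$

*Proof.* Fix $s\in\{\pm1\}$ and let $\Phi:=\sup_{\mathcal F}[s(L-\widehat L)-\eta(L+\widehat L)]$. Let $P_i$ be the law of $x_i$ given $\mathcal A_{i-1}$. Put

$$D_{x',x}(g):=(s-\eta)g(x')-(s+\eta)g(x),\qquad F_i:=\sum_{k\le i}\mathbb E_{x'\sim P_k}D_{x',x_k}.$$

For bounded $F:\mathcal F\to\mathbb R$, define $V_0(F):=\sup F$ and

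$$V_{k+1}(F):=\sup_{x,x'}\tfrac12\big[V_k(F+D_{x',x})+V_k(F+D_{x,x'})\big].$$

Each $V_k$ is convex. Jensen's inequality and the exchangeability of two independent draws from $P_i$ give $\mathbb E[V_{n-i}(F_i)\mid\mathcal A_{i-1}]\le V_{n-i+1}(F_{i-1})$. Hence $n\mathbb E\Phi\le V_n(0)$. Unrolling the recursion and separating the terms in $x$ from those in $x'$ gives $V_n(0)\le2nR_n^\eta$. Thus $\mathbb E\Phi\le2R_n^\eta$ for every process.

Now suppose that $\mathbb P(\Phi>t)>\delta/2$. Let $\mathbb Q:=\mathbb P(\,\cdot\mid\Phi>t)$, with conditional laws $P_i'$. The chain rule and data processing give $\mathbb E_{\mathbb Q}\sum_i\mathrm{KL}(P_i'\|P_i)\le\log(2/\delta)$. Replacing the $P_i$ by the $P_i'$ changes $\Phi$ by at most $\frac{2b}n\sum_i\mathrm{TV}(P_i,P_i')$. The expectation bound under $\mathbb Q$ and Pinsker's inequality yield

$$t<\mathbb E_{\mathbb Q}\Phi\le2R_n^\eta+b\sqrt{2\log(2/\delta)/n}.$$

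A union bound over $s$ completes the proof. □

*Proof of Theorem 2.* If $\Delta=0$, then $\widehat g_n=0$ and the first claim is trivial. Otherwise put $b:=4B\sqrt\Delta$. Losses in $\mathcal G_0$ are at most $2\Delta+2B\sqrt\Delta\le b$. The pieces in (3) are affine in

$$\theta:=2^{-1/2}\big(c/\sqrt\Delta,\ \|c\|^2/\Delta\big),\qquad\|\theta\|\le1,$$

with slopes $\sqrt2\,(2\sqrt\Delta\,\Psi,-\Delta)$ of norm at most $b$. Lemma 3 gives $R_n^\eta(\mathcal G_0)\lesssim b\sqrt{\kappa\log(1/\eta)/n}$.

Since $L+\widehat L=2\min(L,\widehat L)+|L-\widehat L|$, Lemma A.3 implies that, uniformly on $\mathcal G_0$,

$$|L-\widehat L|\lesssim\eta\min(L,\widehat L)+b\sqrt{\frac{\kappa\log(1/\eta)+\log(2/\delta)}n}.$$

The function $g_{0,\sqrt\lambda}$ is at most $\Delta$. Hence $\widehat L(\widehat g_n)\le\Delta$, and by Lemma 1 it suffices to compare with those $g\in\mathcal G_0$ that have $L(g)\le\Delta$. Apply the last display to $\widehat g_n$ and to $g$, with $\eta:=\min(1/2,N^{-1/2})$. Since $\eta\Delta\le B\sqrt{\Delta\kappa/n}$ and $\log(1/\eta)\le\log(e+N)$, the first claim follows.

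Under arbitrary tie-breaking, a minimizer outside $\mathcal G_0$ has zero empirical loss, so $\|c\|\le B':=B+\sqrt\lambda$. Repeat the argument on $\{g_{c,R}\in\mathcal G:\|c\|\le B'\}$ with $\theta:=2^{-1/2}(c/B',\Omega/B'^2)$ and $b:=4B'^2$.

For independent data we use Maurer's inequality [4]: if the $\phi_i:\mathbb R^K\to\mathbb R$ are 1-Lipschitz in the Euclidean norm, then $\mathbb E\sup_v\sum_i\varepsilon_i\phi_i(v_i)\le\sqrt2\,\mathbb E\sup_v\sum_{i,z}\varepsilon_{iz}v_{iz}$. It bounds the ordinary Rademacher complexity of either class by $b\sqrt{2K/n}$. Symmetrization and McDiarmid's inequality give the last claim. □

### A.3 The Lower Bound

*Proof of Theorem 4.* By scaling, assume $B=1$.

**Step 1: Parameters.** Let $q$ be the largest even integer with $q^2/2\le K$. Then $K^{1/3}\le q\le K$, so $\log q\asymp\kappa$. Put

$$\rho:=\sqrt\Delta/2,\qquad M:=\lceil(1024/\rho)^2\rceil,\qquad D:=\lfloor\tfrac12\log_2N\rfloor.$$

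Let $m$ be the largest multiple of $M2^D$ not exceeding $n/(4D)$. For $0\le j<D$, set

$$m_j:=\frac m{M2^j},\qquad\alpha_j:=\frac14\sqrt{\frac{\log q}{m_j}},\qquad\Gamma:=\frac{D\sqrt{m\log q}}{4n}.$$

We have $n/(4DM2^D)\gtrsim\kappa\sqrt N/D$. For $N_0$ large enough, it follows that $m\ge n/(8D)$ and $\alpha_j\le1/4$. In particular, $\Gamma\gtrsim\sqrt{\kappa\log(e+N)/n}$.

**Step 2: Features.** Take two forests, numbered $1$ and $2$. Each consists of $M$ complete binary trees with roots at level $0$ and leaves at level $D$.

Give each leaf $v$ its own orthogonal subspace, spanned by a regular simplex $(u_a^v)_{a\in\mathbb Z_q}$. These are unit vectors with pairwise inner product $\iota:=-1/(q-1)$. Each internal node $v$, with children $v0$ and $v1$, carries a *shift* $s_v\in\mathbb Z_q$. Define

$$u^v_{a,s}:=(u_a^{v0}+u_{a+s}^{v1})/\sqrt2,\qquad u_a^v:=u^v_{a,s_v}.$$

The $u_a^v$ again form a regular simplex. For $S\subset\mathbb Z_q$ of size $q/2$, let

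$$f_{v,S}(c):=\max_{a\in\mathbb Z_q,\ s\in S}\langle c,u_{a,s}^v\rangle,$$

and let $\chi_S$ equal $1$ on $S$ and $-1$ elsewhere. Put $w_k:=M^{-1/2}\sum_vu_0^v$, summed over the roots of forest $k$. Let $w_0$ be a unit vector orthogonal to both forests.

**Step 3: Processes.** Visit the internal nodes in a fixed order, children before parents. Spend $m_j$ rounds at each node $v$ of level $j$. In each such round, draw $S$ independently with density $1+\alpha_j\chi_S(s_v)$ relative to the uniform law on half-sized subsets. The features are the $q^2/2$ vectors occurring in $f_{v,S}$, repeated as needed to fill the $K$ states.

These rounds number $2Dm\le n/2$. In each remaining round, the features are $\rho w_k\pm\sqrt{1-\rho^2}\,w_0$ for $k=1,2$, with a common fresh fair sign.

An observation records the round, its set or sign, and the shifts of all nodes whose last round has been reached. Thus $\mathcal X$ is finite, and $\Psi$ is a fixed function of the observation, of norm one.

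In *world $k$*, the shifts of forest $k$ are fixed parameters. The other shifts are drawn independently and uniformly as part of the process. Averaging over uniform parameters gives the same law $\bar{\mathbb P}$ of the sample in both worlds.

Let $L_k$ be the risk in world $k$. It is a function of the sample, which records all shifts. Let $\mathcal E_k:=L_k(\widetilde g)-\inf_{\mathcal G}L_k\ge0$. It suffices to show that $\bar{\mathbb E}(\mathcal E_1+\mathcal E_2)\gtrsim\rho\Gamma$.

For a round $i$ at node $v_i$, let $\pi_i$ be the posterior of $s_{v_i}$ given the earlier sets at that node, under the uniform prior. Put $\pi_i^k:=\pi_i$ outside forest $k$, and let $\pi_i^k$ be the point mass at $s_{v_i}$ inside it. Dropping the positive part from the loss gives

$$L_k(g_{c,R})\ge\|c\|^2+\Delta-2\rho'\max\big(\langle c,w_1\rangle,\langle c,w_2\rangle\big)-2F_0(c)-2F_k(c).\tag{A.9}$$

Here $\rho':=\rho(1-2Dm/n)\ge\rho/2$, and

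$$F_0:=\frac1n\sum_i\mathbb E_Sf_{v_i,S},\qquad F_k:=\frac1n\sum_i\alpha_{j(i)}\sum_s\pi_i^k(s)\,\mathbb E_S[\chi_S(s)f_{v_i,S}].$$

The sums run over the forest rounds, $j(i)$ is the level of $v_i$, and $S$ is uniform. Equality holds in (A.9) if $R^2=\lambda$ and $\langle c,\Psi\rangle\le\Delta/2$ for all conditionally possible features.

**Step 4: Three properties.**

*(i) Symmetry.* There is a linear isometry $T$ that exchanges corresponding trees, swaps $w_1$ and $w_2$, fixes $w_0$, and satisfies $F_0\circ T=F_0$.

To construct it, set $o_v=0$ at the roots, $o_{v0}=o_v$ and $o_{v1}=o_v+s_v$. The relabeled vectors $\tilde u_a^v:=u^v_{a+o_v}$ obey $\tilde u_a^v=(\tilde u_a^{v0}+\tilde u_a^{v1})/\sqrt2$. Let $T$ exchange them between corresponding leaves. For corresponding nodes $v,v'$, this turns $f_{v,S}$ into $f_{v',S-s_v+s_{v'}}$. Translation preserves the uniform law of $S$, so $F_0$ is preserved.

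*(ii) Lipschitz bound.* The functions $F_1$ and $F_2$ are positively homogeneous and $2\Gamma$-Lipschitz.

Indeed, the nodes of one level occupy orthogonal subspaces. By Cauchy–Schwarz, each level of each forest contributes at most $m_j\alpha_j\sqrt{M2^j}/n=\Gamma/D$ to the Lipschitz constant.

*(iii) Separation.* Let $e_k\in[0,1]$ be the average of $1-\pi_i(s_{v_i})$ over the rounds of forest $k$. Then

$$F_1(w_1)-F_1(w_2)\ge\Gamma e_2/4,\qquad\bar{\mathbb E}\min(e_1,e_2)\ge1/16,$$

and the first inequality also holds with the indices exchanged.

For a level-$j$ node $v$ of forest $k$, the component of $w_k$ below $v$ is $(M2^j)^{-1/2}u_a^v$ for some $a$. Hence $\sqrt{M2^j}f_{v,S}(w_k)$ equals $1$ if $s_v\in S$ and $(1+\iota)/2$ otherwise. Since $\mathbb E_S\chi_S(s)=0$ and $\mathbb E_S\chi_S(s)\chi_S(s')=\iota$ for $s\ne s'$, round $i$ of forest $k$ contributes

$$\frac\Gamma{Dm}\cdot\frac{1-\iota}4\Big[1-(1-\iota)\big(1-\pi_i^1(s_{v_i})\big)\Big]$$

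to $F_1(w_k)$. Rounds of the other forest contribute zero. As $\iota<0$, the first inequality follows.

For the second, bound relative entropy to the uniform law by the $\chi^2$-divergence. The sets at a node then carry at most $m_j\alpha_j^2=\frac1{16}\log q$ nats about its shift. A guess drawn from $\pi_i$ errs with probability $p:=\bar{\mathbb E}[1-\pi_i(s_{v_i})]$. With $h$ the binary entropy, Fano's inequality gives

$$h(p)+p\log(q-1)\ge\tfrac{15}{16}\log q,$$

which forces $p\ge1/4$. Since $e_1$ and $e_2$ are independent, $\bar{\mathbb E}\min(e_1,e_2)\ge\bar{\mathbb E}e_1e_2\ge1/16$.

**Step 5: Every rule loses in one world.** Suppose that the center of $\widetilde g$ has inner product with $w_2$ at least as large as with $w_1$. By (A.9), $L_1(\widetilde g)\ge\Lambda(c^\circ)$, where $c^\circ$ minimizes

$$\Lambda(c):=\|c\|^2+\Delta-2\rho'\langle c,w_2\rangle-2(F_0+F_1)(c).$$

The function $F_0+F_1$ is convex, being a nonnegative combination of the $f_{v,S}$. Let $y$ be a subgradient of it at $c^\circ$. Linearizing $F_0+F_1$ there gives a quadratic majorant of $\Lambda$ that touches it at $c^\circ$. So $c^\circ$ also minimizes the majorant, and $c^\circ=\rho'w_2+y$.

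Each tree receives at most a fraction $1/(4M)$ of the rounds. The component of $y$ in each tree therefore has norm at most $1/(4M)$. Also $y\perp w_0$, so $\|y\|\le1/(2\sqrt M)$.

Consider $c':=Tc^\circ=\rho'w_1+Ty$. Its inner product with a forest feature is at most $\rho/\sqrt M+1/(4M)$. With any other feature it is at most $\rho(\rho+\|y\|)$. Both quantities are at most $2\rho^2=\Delta/2$, so (A.9) is an equality for $g_{c',\sqrt\lambda}$. Properties (i)–(iii) now give

$$\mathcal E_1\ge2\big(F_1(c')-F_1(c^\circ)\big)\ge2\rho'\big(F_1(w_1)-F_1(w_2)\big)-8\Gamma\|y\|\ge\rho\Gamma\Big(\frac{e_2}4-\frac1{256}\Big).$$

In the opposite case, the same bound holds for $\mathcal E_2$ with $e_1$. Consequently,

$$\bar{\mathbb E}(\mathcal E_1+\mathcal E_2)\ge\rho\Gamma\Big(\frac1{64}-\frac1{256}\Big)\gtrsim\sqrt{\frac{\Delta\,\kappa\log(e+N)}n}.$$

For some world and some choice of its fixed shifts, the expected excess risk is at least half of the left-hand side. □
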